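\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,mdframed,algorithm}
\biboptions{sort&compress}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{{\rm E}}
\newcommand{\FPR}{{\rm FPR}}
\newcommand{\TPR}{{\rm TPR}}
\newcommand{\Ent}{{\rm Ent}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Pt}{P_{\rm tar}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}

\title{Two observations per environment: the price of learning stable near-CFAR detectors at low false alarm rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much data is needed to learn a detector with a nearly constant false alarm rate (CFAR) $\alpha$ when no noise model is available. Counting false alarms takes about $1/\alpha$ observations. We show that this cost can be avoided if each noise observation consists of independent looks and the candidate detectors are stable, meaning that one look changes the alarm probability by a factor of at most $e^\tau$. The data are $M\ge2$ noise observations from each of $K$ random, unlabeled environments. For a finite class of candidates, with $K$ logarithmic in its size and independent of $\alpha$, we learn a randomized detector whose false alarm rate lies in $[\alpha,(1+\epsilon)\alpha]$ in all but a small fraction of new environments. It nearly matches the detection probability of the best candidate operating at a lower rate $\alpha'$, where $\log\alpha/\log\alpha'\to1-1/M$ as $\alpha,\tau\to0$. In the worst case, no learner with $\alpha^{-o(1)}$ environments can improve this factor, and $M=1$ requires $\alpha^{-1+o(1)}$ environments. With $K$ bounded, order $\log(1/\alpha)$ observations per environment are necessary and sufficient to remove the loss. The main tool is a distribution-free hypercontractive and reverse hypercontractive inequality for recombined data.
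\end{abstract}

\end{frontmatter}

\section{Introduction}

Learned detectors are attractive when the background is hard to model. To be deployed, they must keep a prescribed false alarm rate $\alpha$ as the environment changes. Diskin, Beer, Okun and Wiesel \cite{cfarnet} formulated this task as Bayes detection under a Constant False Alarm Rate (CFAR) constraint. Their method, CFARnet, draws $M$ observations from each of $K$ environments and penalizes differences between the empirical distributions of the scores. They left two difficulties open. The training data come from a simulator whose parameters can be controlled, and low false alarm rates call for very large batches. In this paper, we determine how much uncontrolled data is needed at low false alarm rates, for detectors that integrate many independent looks.

Existing distribution-free guarantees are based on the ranks of scores. Neyman--Pearson classification sets the threshold at an order statistic and needs order $1/\alpha$ noise observations \cite{tong}. Conformal methods extend rank arguments to grouped data \cite{dunn}, and use repeated measurements to obtain guarantees within new environments \cite{lee,duchi}. These methods treat the detector as a black box. They cannot resolve a rate such as $10^{-6}$ from a few thousand observations.

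When an observation has independent parts, more can be done. Parts of different observations can be recombined into new, valid observations. This idea is known as the product-form estimator in Monte Carlo theory \cite{kuntz}, and as time slides in gravitational wave searches \cite{was}. Those works analyze its variance, which may still be huge for a rare event. For sums of i.i.d.\ variables, \cite{huang} shows that the unobserved tail of the summands matters little when it is light, and can be decisive when it is heavy. We need a finite sample guarantee that covers nonlinear networks, arbitrary noise and as few as two observations. The relevant property of the detector is \emph{stability}: no single look changes the alarm probability by more than a factor $e^\tau$.

For independent noise looks and finite classes of stable detectors, we contribute the following:
\begin{itemize}
\item We bound the positive and negative moments of the recombined false alarm estimate. The bound does not depend on the noise distribution, the dimension or the number of looks.
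\item We give a learner that works with any $M\ge2$ and with a number of environments that does not depend on $\alpha$. Its randomized output is near-CFAR in all but a fraction $\delta$ of new environments. For small $\tau$ and $\alpha$, it retains a fraction of about $1-1/M$ of the false alarm exponent.
\item We prove that $1-1/M$ is optimal in the worst case, among all learners that use $\alpha^{-o(1)}$ environments. With $M=1$, or with access to the scores alone, $\alpha^{-1+o(1)}$ observations are needed.
\item We show that $M$ of order $\log(1/\alpha)$ suffices to compete with the best CFAR detector in the class at the same rate. This order is necessary when $K$ is bounded.
\end{itemize}
For a matched filter, retaining half of the exponent costs 3\,dB. The factor $1-1/M$ thus plays a role similar to the Reed--Mallett--Brennan rule for covariance estimation \cite{rmb}, but it requires neither Gaussian noise nor a linear filter.

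Section 2 defines the learning problem. Section 3 presents the moment inequality, and Section 4 uses it to learn detectors. Section 5 gives the lower bounds, and Section 6 discusses the limitations. The proofs of the theorems are in the appendix.

\section{Problem formulation}

An observation $\x=(x_1,\dots,x_N)$ consists of $N$ looks, each taking values in an arbitrary measurable space. A decision function $\phi(\x)\in[0,1]$ is the probability of raising an alarm. All maps are assumed measurable. Our statistical assumptions are:
\begin{enumerate}[label=(A\arabic*)]
\item Without a target, $\x$ has distribution $P_\z$, where $\z$ is the environment. The looks are independent under each $P_\z$. They need not be identically distributed.
\item The training environments $\z^{(1)},\dots,\z^{(K)}$ are i.i.d.\ from a distribution $\pi$. The $k$th \emph{record} consists of $M$ independent observations $\x^{(k,1)},\dots,\x^{(k,M)}$ from $P_{\z^{(k)}}$.
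\item With a target, $\x$ has an arbitrary distribution $\Pt$, which may be an average over amplitudes and environments. We are given $K_1$ independent examples from it.
\end{enumerate}
The learner does not know $P_\z$, $\pi$ or $\Pt$. It never observes or chooses $\z$. The false and true positive rates are
\begin{equation}
\FPR_\z(\phi)=\int\phi\,dP_\z,\qquad \TPR(\phi)=\int\phi\,d\Pt .
\end{equation}

\begin{mdframed}
{\bf Running example:} As in \cite{cfarnet}, let $x_i=A+\sigma n_i$ with i.i.d.\ noise $n_i$, where $A=0$ means no target. The environment specifies $\sigma$, and may also specify the shape of the noise. A record is a stretch of $MN$ target-free samples over which the environment does not change.
\end{mdframed}

\begin{definition}
A decision function $\phi>0$ is $\tau$-stable if $\phi(\x)\le e^\tau\phi(\x')$ whenever $\x$ and $\x'$ differ in one look.
\end{definition}
This is the differential privacy condition \cite{dwork}, imposed on the alarm event only. Our last assumption is:
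\begin{enumerate}[label=(A\arabic*),start=4]
\item The candidates form a finite set $\Phi$ of $\tau$-stable decision functions, with $0<\tau\le1$.
\end{enumerate}
If the weights and threshold of a network are stored in $B$ bits, then $\log|\Phi|\le B$. If the network was trained on other data, $\Phi$ can simply be a grid of thresholds.

Stable decisions are easy to construct. Suppose that one look changes a score $T$ by at most $b$. Soften its threshold $\gamma$ as in the exponential mechanism \cite{mcsherry}:
\begin{equation}\label{soft}
\phi(\x)=\frac{1}{1+\exp\{-\tau(T(\x)-\gamma)/b\}} .
\end{equation}
The logarithm of the sigmoid is 1-Lipschitz, so $\phi$ is $\tau$-stable. It differs from the hard decision by at most $\alpha$ whenever $|T-\gamma|\ge(b/\tau)\log(1/\alpha)$. A pooled network $T=g(N^{-1/2}\sum_i f(x_i))$, with bounded features $f$ and a Lipschitz head $g$, has $b=O(N^{-1/2})$. Its transition band therefore vanishes as $N$ grows.

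\begin{mdframed}
{\bf Running example:} Let $c_i$ be $x_i$ clipped to $[-N^{1/8},N^{1/8}]$, and put
\begin{equation}\label{clipglrt}
T(\x)=\frac{|\sum_i c_i|}{\sqrt{\max\{\sum_i c_i^2,\;N/8\}}}.
\end{equation}
One look changes $T$ by at most $b=10N^{-1/4}$. For Gaussian noise, $\sigma\in[1/2,1]$ and bounded $A$, $T^2$ equals the statistic $(\sum_ix_i)^2/\sum_ix_i^2$ of the Generalized Likelihood Ratio Test (GLRT) with probability tending to one. With $\tau=N^{-1/8}$, both $\tau$ and the transition band tend to zero.
\end{mdframed}

We fix tolerances $\epsilon,\delta,\eta,\xi\in(0,1)$ and measure the price of learning by comparing two false alarm rates.

\begin{definition}\label{def:learn}
A learner achieves the pair $(\alpha,\alpha')$ if, whenever (A1)--(A4) hold, its output $\hat\phi$ satisfies both of the following with probability at least $1-\xi$:
\begin{align}
&\pi\{\z:\ \alpha\le\FPR_\z(\hat\phi)\le(1+\epsilon)\alpha\}\ge1-\delta,\label{G1}\\
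&\TPR(\hat\phi)\ge\TPR(\phi)-\eta\quad\text{for all $\phi\in\Phi$ with }\E_\pi\FPR_\z(\phi)\le\alpha'.\label{G2}
\end{align}
\end{definition}
Requirement (\ref{G1}) is CFAR up to a \emph{relative} error, and it holds conditionally on the training data. An additive error would say little when $\alpha$ is small. The competitors in (\ref{G2}) are chosen with full knowledge of the distributions. They include the CFAR candidates of rate $\alpha'$, and also those that meet this rate only on average. The output is not required to belong to $\Phi$.

\section{False alarm estimates}

\subsection{Classical estimates}
Fix one environment and one record $\x^{(1)},\dots,\x^{(M)}$, and write $F=\FPR_\z(\phi)$. The fraction of observations that raise an alarm has relative variance $(1-F)/(MF)$. The product-form estimator \cite{kuntz} instead takes each look from any of the $M$ observations:
\begin{equation}\label{U}
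U(\phi)=\frac1{M^N}\sum_{m_1,\dots,m_N=1}^M\phi\big(x_1^{(m_1)},\dots,x_N^{(m_N)}\big).
\end{equation}
By (A1), $\E U=F$. Unbiasedness is not enough to certify a detector, because the $M^N$ terms are strongly dependent. If the alarm is triggered by a single rare look, then $U$ is usually zero. We must rule out a typical value of $U$ far below $F$.

\subsection{A two-sided inequality for recombination}
Throughout the paper, for $M\ge2$ we write
\begin{equation}\label{a}
a=\frac{e^{8\tau}}{M-1}.
\end{equation}

\begin{theorem}\label{thm:hyper}
Let the looks be independent, let $M\ge2$, and let $\phi$ be a $\tau$-stable decision function with $\tau\le1$. Then $\E\log U\ge(1+a)\log F$, and
\begin{equation}\label{hyper}
\E\, U^\lambda\le F^{\lambda(1+a)/(1+a\lambda)}\qquad\text{for all }\lambda\in(-1/a,0]\cup[1,M].
\end{equation}
\end{theorem}

The case $\lambda=2$ gives
\begin{equation}
\frac{\Var\, U}{F^2}\le\exp\left\{\frac{2e^{8\tau}\log(1/F)}{M-1}\right\}-1 .
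\end{equation}
For example, let $\tau=0.05$ and $F=10^{-6}$. A relative standard deviation of 10\% is guaranteed with $M=4200$, whereas counting alarms needs about $10^8$ observations. The negative moments remain informative even for $M=2$. When $\tau$ is small, they show that $U$ is unlikely to fall much below $F^2$ on a logarithmic scale.

The exponent in (\ref{hyper}) has a Gaussian origin. At $\tau=0$ it equals $\lambda/p$ with $p=1+(\lambda-1)/M$. This is the exponent given by the hypercontractive inequality of Nelson \cite{nelson} and the reverse inequality of Borell \cite{borell}, for a set in Gaussian space at correlation $1/\sqrt M$.

On general product spaces, the closest results are the inequalities for global functions \cite{keevash,keller}. Since $\E U^2$ is the noise stability of $\phi$, second moment bounds with unspecified constants are in the spirit of those works. Our application needs negative moments and the exact leading constant. The reverse inequality of \cite{mossel} holds on every product space, but it concerns fresh draws from the true distribution, which are not available here. We prove Theorem \ref{thm:hyper} with the entropy method \cite{blm}, by comparing an entropy over the data with an entropy over the indices in (\ref{U}).

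\section{Learned detectors}

\subsection{Short records}
The learner uses each record to test each candidate. One such test is unreliable, but a candidate that fails in many environments is flagged in many records. Let $U_k(\phi)$ be the estimate (\ref{U}) computed from record $k$, and define
\begin{equation}\label{u}
u=\exp\left\{-\Big(\sqrt{(1+a)\log\tfrac1{\epsilon\alpha}}+\sqrt a\Big)^2\right\}.
\end{equation}

\begin{algorithm}
\caption{Learning from recombined records}\label{alg}
\begin{itemize}
\item For each $\phi\in\Phi$, flag record $k$ if $U_k(\phi)>u$.
\item Keep the candidates with at most $\delta K/4$ flagged records.
\item Among them, let $\phi^*$ have the largest mean over the target examples. If none is kept, let $\phi^*=0$.
\item Output $\hat\phi=\alpha+(1-\alpha)\phi^*$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{thm:short}
Assume (A1)--(A4), $M\ge2$ and
\begin{equation}\label{sizes}
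K\ge\frac{24}{\delta}\log\frac{2|\Phi|}{\xi},\qquad K_1\ge\frac2{\eta^2}\log\frac{4|\Phi|}{\xi}.
\end{equation}
For every $\alpha\in(0,1)$, Algorithm \ref{alg} achieves the pair $(\alpha,\alpha')$ with $\alpha'=\delta u/8$. In particular, as $\alpha\to0$ with the other parameters fixed,
\begin{equation}
\frac{\log\alpha}{\log\alpha'}\to\frac{M-1}{M-1+e^{8\tau}} .
\end{equation}
\end{theorem}

The sample sizes in (\ref{sizes}) do not involve $\alpha$. The learner can certify a rate that is far smaller than $1/(KM)$, without observing a single false alarm.

The last step of the algorithm equalizes the rates by adding random alarms, and these account for most of the false alarms of $\hat\phi$. A user who only needs an upper bound can keep $\phi^*$, whose rate is at most $\epsilon\alpha$ in the same environments. Section 5 shows that the exponent cannot be improved even for this weaker goal.

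\begin{mdframed}
{\bf Running example:} Take Gaussian noise, $\sigma\in[1/2,1]$ and $A=\sigma\mu/\sqrt N$, so that $\mu^2$ is the signal to noise ratio. Let $Q$ be the standard normal tail. Suppose that $\Phi$ contains the softened version of (\ref{clipglrt}) with $\gamma=Q^{-1}(\alpha'/4)$. As $N\to\infty$, its FPR tends to $\alpha'/2$, and its TPR at $\mu=\gamma$ is at least $1/2$ in the limit. As $\alpha\to0$, the learned detector therefore reaches TPR $1/2-\eta$ at
\[
\mu^2\sim\frac{M}{M-1}\,2\log(1/\alpha).
\]
The GLRT with a known model needs $\mu^2\sim2\log(1/\alpha)$. In this limit, the loss is at most $3.02$\,dB for $M=2$ and $0.46$\,dB for $M=10$.
\end{mdframed}

The definition of CFAR in \cite{cfarnet} involves all thresholds of one score. This follows by combining dyadic rates.

\begin{corollary}\label{cor:all}
Assume the conditions of Theorem \ref{thm:short} with $(\epsilon,\delta,\xi)$ replaced by $(\epsilon/2,\delta/J,\xi/J)$. Let $\alpha_j'$ be the resulting value of $\alpha'$ for $\alpha_j=2^{-j}$, $j=1,\dots,J$. One can learn a randomized score $\hat T$ such that, with probability at least $1-\xi$,
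\begin{equation}
e^{-\gamma}\le P_\z(\hat T\ge\gamma)\le(1+\epsilon)e^{-\gamma}\qquad\text{for all }\gamma\ge0
\end{equation}
on a set of environments of probability at least $1-\delta$, and the threshold $\gamma=j\log2$ satisfies (\ref{G2}) with $\alpha'_j$ for every $j\le J$.
\end{corollary}

\subsection{Records of logarithmic length}
With longer records, both the loss and the added alarms can be removed. We can then solve the problem that CFARnet was designed for, namely finding the most accurate CFAR member of the class.

Fix rates $\alpha_1,\dots,\alpha_J\in[\alpha,1)$. In this subsection a candidate $\phi=(\phi_1,\dots,\phi_J)$ is a tuple of $\tau$-stable decisions, such as one network with $J$ thresholds. Its TPR is the average of $\TPR(\phi_j)$, and its deviation from CFAR is
\begin{equation}
\Delta_\z(\phi)=\max_j\left|\log\frac{\FPR_\z(\phi_j)}{\alpha_j}\right| .
\end{equation}
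We change Algorithm \ref{alg} in two ways. Record $k$ is flagged if $\max_j|\log(U_k(\phi_j)/\alpha_j)|>2\epsilon$, and the output is $\phi^*$ itself.

\begin{theorem}\label{thm:long}
Assume (A1)--(A4), the sample sizes (\ref{sizes}), $\epsilon\le1/5$ and
\begin{equation}\label{Mlong}
M\ge1+\frac{16e^{8\tau}}{\epsilon^2}\,\log\frac e\alpha\,\log\frac{16J}{\delta}.
\end{equation}
Let $\Phi_\epsilon$ be the set of candidates with $\Delta_\z\le\epsilon$ for $\pi$-almost every $\z$, and suppose that it is not empty. With probability at least $1-\xi$, the output $\phi^*$ belongs to $\Phi$ and
\begin{equation}
\pi\{\z:\Delta_\z(\phi^*)\le3\epsilon\}\ge1-\delta,\qquad
\TPR(\phi^*)\ge\max_{\phi\in\Phi_\epsilon}\TPR(\phi)-\eta .
\end{equation}
\end{theorem}

For a single rate and fixed tolerances, $M=O(\log(1/\alpha))$. For one network with increasing thresholds, we may take $\alpha_j=e^{-j\epsilon}$ and $J=\lfloor\epsilon^{-1}\log(1/\alpha)\rfloor$. By monotonicity, the FPRs in any two environments with $\Delta_\z\le3\epsilon$ then agree within a factor $e^{7\epsilon}$ at every threshold between the first and the last. This multiplies the required $M$ by only $O(\log\log(1/\alpha))$.

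\section{Limits of learning}

We now show that these costs are not caused by the algorithm. In the next theorem, the learner may be randomized, may output any decision function, and may know $\Pt$. It may even know that $\pi$ is one of two given distributions.

\begin{theorem}\label{thm:lower}
Let $K,M\ge1$, $\tau>0$ and $\alpha,\alpha'\in(0,1/2)$. Suppose that either
\begin{equation}\label{condA}
Q^{-1}(2\alpha)\ge\sqrt{2\Big(1-\frac1M\Big)\log\frac1{\alpha'}}+\sqrt{2\log(64K)}+8,
\end{equation}
or
\begin{equation}\label{condB}
\alpha'=\alpha\quad\text{and}\quad128\,M\log(64K)\le\log(1/\alpha).
\end{equation}
For all sufficiently large $N$, there are environment distributions $\pi_0,\pi_1$ with i.i.d.\ Gaussian vector looks, a target distribution $\Pt$, and a $\tau$-stable $\phi_0$ such that:
\begin{enumerate}[label=(\roman*)]
\item Under $\pi_0$, the FPR of $\phi_0$ is constant and equal to $\alpha'$. Moreover, $\TPR(\phi_0)\ge0.99$.
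\item Suppose that a learner trained under $\pi_1$ satisfies $\pi_1\{\z:\FPR_\z(\hat\phi)\le2\alpha\}\ge0.99$ with probability at least $3/4$. Then, when trained under $\pi_0$, it has $\TPR(\hat\phi)\le0.02$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Since $Q^{-1}(2\alpha)\sim\sqrt{2\log(1/\alpha)}$, Theorems \ref{thm:short} and \ref{thm:lower} give the main conclusion of the paper.

\begin{corollary}\label{cor:law}
Fix $M\ge2$, $\tau\in(0,1]$, $r>0$ and tolerances $\epsilon,\delta,\eta,\xi\le0.01$. For all sufficiently small $\alpha$:
\begin{itemize}
\item If $r<(M-1)/(M-1+e^{8\tau})$, the pair $(\alpha,\alpha^{1/r})$ is achieved with the sample sizes (\ref{sizes}).
\item If $r>1-1/M$, no learner achieves it with $K=\alpha^{-o(1)}$, even if $|\Phi|=1$.
\end{itemize}
The two thresholds coincide in the limit $\tau\to0$.
\end{corollary}

Similarly, (\ref{condB}) shows that the order $\log(1/\alpha)$ in Theorem \ref{thm:long} is optimal for $J=1$ and bounded $K$. Three further observations show that each ingredient of the method is needed. They hold however small $\alpha'$ is.

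\emph{A second observation is needed.} For $M=1$, the rate $\alpha'$ disappears from (\ref{condA}). Learning then requires $K\ge\alpha^{-1+o(1)}$.

\emph{Scores are not enough.} The decision $\phi_0$ is a softened threshold of a score $T_0$ whose distribution is the same in all environments of $\pi_1$. The $KM$ training scores are thus distributed as if each came from its own environment. A learner that sees the noise only through these scores falls under the case $M=1$, with $KM$ records. It needs $KM\ge\alpha^{-1+o(1)}$.

\emph{Stability cannot be dropped.} Let $x_1\in\{0,1\}$, let the other looks be zero, and take $\phi_0=x_1$. The target has $x_1=1$. The noise has $x_1=0$ under $\pi_0$, and $x_1\sim{\rm Bernoulli}(200\alpha)$ under $\pi_1$. An FPR of at most $2\alpha$ under $\pi_1$ forces a TPR of at most $0.01$. The two training sets are within total variation $200\alpha KM$, so $KM$ must be at least of order $1/\alpha$.

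\begin{table}[hbt]
\centering
\begin{tabular}{lll}
\toprule
Setting & Noise data & Competitor's rate $\alpha'$\\
\midrule
No stability & $KM=\Omega(1/\alpha)$ & any\\
Scores only, or $M=1$ & $KM\ge\alpha^{-1+o(1)}$ & any\\
Fixed $M\ge2$, $\tau\to0$ & $K=O(1)$ & $\alpha^{M/(M-1)+o(1)}$\\
$M$ as in (\ref{Mlong}), $J=1$ & $K=O(1)$ & $\alpha$ (CFAR competitors)\\
\bottomrule
\end{tabular}
\caption{Worst case data requirements as $\alpha\to0$, for independent looks, fixed tolerances and a fixed class size.}
\end{table}

\section{Discussion and future work}

For stable detectors with independent looks, controlling a low false alarm rate requires neither a simulator nor $1/\alpha$ observations. It is enough to know which observations share an environment. Two of them already retain about half of the false alarm exponent when $\tau$ is small, and logarithmically many remove the loss.

The results have several limitations. A stable decision varies by a factor of at most $e^{N\tau}$, so useful detection needs at least about $\tau^{-1}\log(1/\alpha)$ looks. The theory applies to the pooled architecture in the first experiment of \cite{cfarnet}, after its features are clipped and its threshold is softened, but it is informative only for larger $N$ than was used there. It does not cover the correlated noise and the single primary vector in the other two experiments. The guarantees exclude a fraction $\delta$ of the environments. The factor $1-1/M$ is asymptotic, and the lower order terms in (\ref{u}) matter at moderate rates. It is also a worst case: the lower bound uses looks of high dimension, and simple detectors may be calibrated with a smaller loss.

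Our bounds concern data and not running time, and we report no experiments. Algorithm \ref{alg} searches over $\Phi$. For a network that pools a few integer valued features, (\ref{U}) can be computed exactly by convolution. In general, comparing $U$ with $u$ by sampling recombinations takes order $1/u$ evaluations. Efficient training, dependent looks, and the exact tradeoff for fixed $\tau$ or for $K$ polynomial in $1/\alpha$ remain open.

\appendix
\section{Proof of Theorem \ref{thm:hyper}}

Write $X_{im}=x_i^{(m)}$. These $NM$ variables are independent, and those in a row $i$ are identically distributed. By stability, $\phi$ is bounded away from zero, so all the expectations below are finite. For $Z>0$, let $\Ent(Z)=\E[Z\log Z]-\E Z\log\E Z$. We use two standard facts.
\begin{enumerate}[label=(B\arabic*)]
\item Entropy is subadditive over independent variables \cite[Ch.~4]{blm}:
\[
\Ent(Z)\le\sum_{i,m}\E\,\Ent_{im}(Z),
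\]
where $\Ent_{im}$ integrates over $X_{im}$ only.
\item If $Y$ takes values in an interval of length $b$, then for every real $\lambda$,
\[
\Ent(e^{\lambda Y})\le\tfrac12\lambda^2e^{|\lambda|b}\,\Var(Y)\,\E e^{\lambda Y}.
\]
Proof: Let $\psi(t)=\log\E e^{tY}$. Then $\Ent(e^{\lambda Y})/\E e^{\lambda Y}=\int_0^\lambda t\psi''(t)\,dt$. The number $\psi''(t)$ is the variance of $Y$ under a measure with density at most $e^{|t|b}$. Hence $\psi''(t)\le e^{|t|b}\Var(Y)$.
\end{enumerate}

\emph{Step 1: entropy over the indices.} For fixed data, define a distribution on $\{1,\dots,M\}^N$ by
\[
\nu(m_1,\dots,m_N)=\frac{\phi(X_{1m_1},\dots,X_{Nm_N})}{M^NU}.
\]
Let $D_i$ be the Kullback--Leibler divergence of its $i$th marginal from the uniform distribution. By subadditivity of Shannon entropy, $\sum_iD_i$ is at most the divergence of $\nu$ from the uniform distribution. The latter equals $\E_\nu\log(\phi/U)$. Since $\phi\le1$,
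\begin{equation}\label{index}
\sum_{i=1}^ND_i\le\log(1/U).
\end{equation}

\emph{Step 2: one row.} Fix $i$ and $|\lambda|\le M$. Condition on all other rows, and let $\E_i$ denote expectation over row $i$. Let $h(y)$ be the average of $\phi$ over all recombinations of the other rows, with $y$ in position $i$. With $c=\inf h>0$, stability gives $c\le h\le ce^\tau$. Put
\[
h_m=h(X_{im}),\qquad v=\Var(h_1),\qquad\omega=e^\tau-1 .
\]
Then $U=M^{-1}\sum_mh_m$, and the $i$th marginal of $\nu$ is $h_m/(MU)$.

The logarithm is $1/c$-Lipschitz on $[c,\infty)$. As a function of one entry $X_{im}$, the variable $\log U$ therefore has range at most $\omega/M$ and variance at most $v/(Mc)^2$. Applying (B2) and summing over $m$ gives
\begin{equation}\label{rowup}
\sum_m\E_i\Ent_{im}(U^\lambda)\le\lambda^2e^{\omega}\frac{v}{2Mc^2}\,\E_iU^\lambda .
\end{equation}

Next we bound $D_i$ from below. With $r_m=h_m/U$, we have $D_i=M^{-1}\sum_m(r_m\log r_m-r_m+1)$. By Taylor's theorem, $r\log r-r+1\ge(r-1)^2/(2\max\{r,1\})$. Also, $U^2\max\{r_m,1\}\le c^2e^{2\tau}$. Thus
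\[
D_i\ge\frac{e^{-2\tau}}{2c^2M}\sum_m(h_m-U)^2=\frac{e^{-2\tau}}{2c^2M^2}\sum_{m<m'}(h_m-h_{m'})^2 .
\]
Changing the two entries $m$ and $m'$ changes $U^\lambda$ by a factor of at most $e^{2\omega}$. Conditioning on the remaining entries, we obtain
\[
\E_i[U^\lambda(h_m-h_{m'})^2]\ge e^{-2\omega}\,2v\,\E_iU^\lambda .
\]
There are $M(M-1)/2$ pairs, so
\begin{equation}\label{rowlow}
\E_i[U^\lambda D_i]\ge e^{-2\tau-2\omega}(M-1)\frac{v}{2Mc^2}\,\E_iU^\lambda .
\end{equation}
For $\tau\le1$ we have $2\tau+3\omega\le8\tau$. Comparing (\ref{rowup}) and (\ref{rowlow}) eliminates the unknown variance:
\begin{equation}\label{row}
\sum_m\E_i\Ent_{im}(U^\lambda)\le a\lambda^2\,\E_i[U^\lambda D_i].
\end{equation}

\emph{Step 3: integration.} Combining (B1), (\ref{row}) and (\ref{index}) yields
\[
\Ent(U^\lambda)\le a\lambda^2\,\E[U^\lambda\log(1/U)],\qquad|\lambda|\le M.
\]
With $G(\lambda)=\log\E U^\lambda$, this reads $\lambda G'-G\le-a\lambda^2G'$. Define
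\[
H(\lambda)=(1+a\lambda)\frac{G(\lambda)}{\lambda},\qquad H(0)=\E\log U .
\]
This function is continuous, and for $0<|\lambda|\le M$,
\[
H'(\lambda)=\frac{\lambda G'-G}{\lambda^2}+aG'\le0 .
\]
Hence $H$ is nonincreasing on $[-M,M]$, and $H(1)=(1+a)\log F$. The inequality $H(0)\ge H(1)$ is the first claim. For $\lambda\in[1,M]$, the inequality $H(\lambda)\le H(1)$ is (\ref{hyper}). For $\lambda\in(-1/a,0)$, note that $1/a<M$, and multiply $H(\lambda)\ge H(1)$ by the negative number $\lambda/(1+a\lambda)$. This again gives (\ref{hyper}). \qed

\section{Proofs of Theorems \ref{thm:short} and \ref{thm:long} and Corollary \ref{cor:all}}

We first collect two tail bounds and a selection bound.
\begin{enumerate}[label=(C\arabic*)]
\item If $F\ge\epsilon\alpha$, then $\Pr(U\le u)\le1/e$.

Proof: Let $R=(1+a)\log(1/(\epsilon\alpha))$ and $W=\log(1/u)=(\sqrt R+\sqrt a)^2$. Take $\theta=(1-\sqrt{R/W})/a\in(0,1/a)$. By (\ref{hyper}),
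\[
\E U^{-\theta}\le e^{\theta R/(1-a\theta)}=e^{\theta\sqrt{RW}} .
\]
Markov's inequality bounds the probability by
\[
e^{-\theta(W-\sqrt{RW})}=e^{-(\sqrt W-\sqrt R)^2/a}=1/e .
\]

\item Let $\ell,s\ge1$, $a\le\epsilon^2/(16\ell s)$ and $f\ge e^{-\ell}$. If $F\le f$, then $\Pr(U\ge e^\epsilon f)\le e^{-s}$. If $F\ge f$, then $\Pr(U\le e^{-\epsilon}f)\le e^{-s}$.

Proof: Both claims are trivial for $f>1$, so let $f\le1$. Take $\theta=2s/\epsilon$. Then $a\theta\le1/8$ and $1\le\theta\le M$. In the two cases, (\ref{hyper}) gives respectively
\[
\log\E(U/f)^\theta\le\frac{a\theta(\theta-1)\ell}{1+a\theta},\qquad
\log\E(f/U)^\theta\le\frac{a\theta(\theta+1)\ell}{1-a\theta}.
\]
Both right sides are at most $4a\theta^2\ell\le s$. Markov's inequality gives $e^{s-\theta\epsilon}=e^{-s}$.

\item Let $q(\phi)$ be the probability that a record is flagged for $\phi$, including the randomness of its environment. Under (\ref{sizes}), the following hold together with probability at least $1-\xi$. No candidate with $q\ge\delta/2$ is kept. Every candidate $\phi$ with $q\le\delta/8$ is kept and satisfies $\TPR(\phi^*)\ge\TPR(\phi)-\eta$.

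Proof: The number of flags is binomial. By the multiplicative Chernoff bounds, a candidate of the first kind is kept with probability at most $e^{-\delta K/16}$. One of the second kind is discarded with probability at most $e^{-\delta K/24}$. A union bound over $\Phi$ costs $\xi/2$. By Hoeffding's inequality, all empirical TPRs are within $\eta/2$ of their means, except with probability $2|\Phi|e^{-K_1\eta^2/2}\le\xi/2$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:short}]
If $\pi\{\z:\FPR_\z(\phi)>\epsilon\alpha\}>\delta$, then (C1) gives $q(\phi)\ge(1-1/e)\delta\ge\delta/2$. If $\E_\pi\FPR_\z(\phi)\le\alpha'$, then unbiasedness and Markov's inequality give $q(\phi)\le\alpha'/u=\delta/8$. On the event in (C3), $\phi^*$ therefore satisfies (\ref{G2}) and
\begin{equation}\label{conservative}
\pi\{\z:\FPR_\z(\phi^*)\le\epsilon\alpha\}\ge1-\delta .
\end{equation}
Since $\max\{\alpha,\phi^*\}\le\hat\phi\le\alpha+\phi^*$, the output satisfies (\ref{G1}) and (\ref{G2}).
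\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
Run the algorithm at each $\alpha_j$ to obtain $\phi_j^*$. By (\ref{conservative}) and union bounds, the following holds with probability at least $1-\xi$. Each $\phi_j^*$ satisfies (\ref{G2}), and on a set of environments of probability at least $1-\delta$ we have $\FPR_\z(\phi_j^*)\le\epsilon\alpha_j/2$ for all $j$.

Given $\x$, draw $B_j\sim{\rm Bernoulli}(\phi_j^*(\x))$ and an independent uniform variable $V$ on $(0,1)$. Let $p$ be the smallest of $V$ and those $\alpha_j$ with $B_j=1$, and put $\hat T=-\log p$. In the environments above, for all $t\in(0,1]$,
\[
t\le P_\z(p\le t)\le t+\sum_{j:\,\alpha_j\le t}\epsilon\alpha_j/2\le(1+\epsilon)t .
\]
Finally, $B_j=1$ implies $\hat T\ge j\log2$, which gives the claim on the TPR.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
By (\ref{Mlong}), we can apply (C2) with $\ell=\log(e/\alpha)$ and $s=\log(16J/\delta)$.

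If $\Delta_\z(\phi)\le\epsilon$, take $f=e^{\pm\epsilon}\alpha_j$. A record from this environment is flagged with probability at most $2Je^{-s}=\delta/8$. Hence $q\le\delta/8$ on $\Phi_\epsilon$.

If $\Delta_\z(\phi)>3\epsilon$, take $f=e^{3\epsilon}\alpha_j$ or $f=e^{-3\epsilon}\alpha_j$ for an offending index $j$. The record is flagged with probability at least $1-e^{-s}\ge1/2$. Hence $q(\phi)\ge\delta/2$ whenever $\pi\{\Delta_\z(\phi)>3\epsilon\}>\delta$. The theorem now follows from (C3).
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

The idea is to hide a weak interferer in one of $D$ cells. It cannot be located in a short record, yet it brings the noise closer to the target. The truncated second moment argument in Step 1 is standard in sparse signal detection \cite{ingster}.

Let $e_1,\dots,e_D$ be the coordinate vectors of $\mathbb R^D$. Under $P_0$ the looks are i.i.d.\ $\mathcal N(0,I)$. Under $P_j$, for $j=1,\dots,D$, they are i.i.d.\ $\mathcal N(se_j/\sqrt N,I)$. Let $\pi_0$ be the point mass at $0$, and let $\pi_1$ be uniform on $\{1,\dots,D\}$. The amplitude $s>0$ is chosen in Step 2. We set
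\[
w=\sqrt{2\log(64K)},\qquad\mu=s\sqrt M,\qquad D=\big\lceil e^{(\mu+w)^2/2}\big\rceil ,
\]
and write $S=N^{-1/2}\sum_ix_i\in\mathbb R^D$.

\emph{Step 1: the training sets are close.} The likelihood ratio of one record under $\pi_1$ relative to $\pi_0$ is
\[
\Lambda=\frac1D\sum_{j=1}^De^{\mu Y_j-\mu^2/2},
\]
where $Y$ is the sum of the $MN$ looks divided by $\sqrt{MN}$. Under $\pi_0$, $Y\sim\mathcal N(0,I)$. Split $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1$ keeps the terms with $Y_j\le\mu+w$. Then
\[
\E\Lambda_2=Q(w)\le\tfrac12e^{-w^2/2},\qquad
\Var\,\Lambda_1\le\frac{e^{\mu^2/2+\mu w}}D\le e^{-w^2/2}.
\]
Since $\E\Lambda_1=1-Q(w)$, the squared Hellinger distance satisfies
\[
\E(\sqrt\Lambda-1)^2\le2\E\Lambda_2+2\E(\Lambda_1-1)^2\le4e^{-w^2/2}=\frac1{16K}.
\]
This quantity is subadditive over independent records, and its square root bounds the total variation distance. The two distributions of the $K$ records are therefore within total variation $1/4$.

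\emph{Step 2: the targets.} We choose $s$, a threshold $t$ and distributions $\Pt^1,\dots,\Pt^D$ such that
\begin{gather}
DQ(t)\le\alpha'/2,\qquad\Pt^j(S_j>t)\ge0.998,\label{need1}\\
\int\phi\,dP_j\le2\alpha\ \Longrightarrow\ \int\phi\,d\Pt^j\le0.01\quad\text{for every decision function }\phi.\label{need2}
\end{gather}
The target distribution is then $\Pt=D^{-1}\sum_j\Pt^j$.

Suppose first that (\ref{condA}) holds, and write $L'=\log(1/\alpha')$. If $M\ge2$, take $s^2=2L'/(M(M-1))$, so that
\[
\sqrt{\mu^2+2L'}-s=\sqrt{2(1-1/M)L'} .
\]
If $M=1$, take $s=L'$, so that the left side is at most $1$. Let $t=\sqrt{2\log D+2L'}$, and let $\Pt^j$ have i.i.d.\ looks $\mathcal N((t+3)e_j/\sqrt N,I)$. Then (\ref{need1}) follows from $Q(t)\le e^{-t^2/2}/2$ and $Q(3)<0.002$. Since $2\log D\le(\mu+w+1)^2$, we have $s\le t\le\sqrt{\mu^2+2L'}+w+1$. Consequently,
\[
0<t+3-s\le\sqrt{2(1-1/M)L'}+w+5\le Q^{-1}(2\alpha)-3 .
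\]
By the Neyman--Pearson lemma, a test of $P_j$ at level $2\alpha$ has power at most $Q\big(Q^{-1}(2\alpha)-(t+3-s)\big)\le Q(3)$ against $\Pt^j$. This proves (\ref{need2}).

Suppose next that (\ref{condB}) holds. With $L=\log(1/\alpha)$, it reads $L\ge64w^2M$. Take $s=w/\sqrt M$, so that $D=\lceil e^{2w^2}\rceil$. Let $t=Q^{-1}(\alpha/(2D))$, and let $\Pt^j$ be $P_0$ conditioned on $S_j>t$. Then (\ref{need1}) is immediate. For a standard normal $Z$, the Cauchy--Schwarz inequality gives
\[
\tfrac12=\E\big[e^{tZ-t^2/2}\mathbf 1_{Z>t}\big]\le e^{t^2/2}\sqrt{Q(t)} .
\]
Hence $t^2\ge\log(D/(2\alpha))\ge w^2+L$. In particular, $s\le t$ and $st\ge8w^2$. On the event $S_j>t$, it follows that
\[
\frac{dP_j}{dP_0}=e^{sS_j-s^2/2}\ge e^{st/2}\ge e^{4w^2}.
\]
If $\int\phi\,dP_j\le2\alpha$, we conclude that
\[
\int\phi\,d\Pt^j\le\frac{2\alpha e^{-4w^2}}{Q(t)}=4De^{-4w^2}\le8e^{-2w^2}\le0.01 ,
\]
which is (\ref{need2}).

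\emph{Step 3: the stable competitor.} Clip each coordinate of each look to $[-N^{1/4},N^{1/4}]$, and let $T_0$ be the value of $\max_jS_j$ for the clipped looks. By symmetry, $T_0$ has the same distribution under $P_1,\dots,P_D$. One look changes it by at most $b=2N^{-1/4}$. Define the $\tau$-stable decision $\phi_0$ by (\ref{soft}) with $T=T_0$ and $\gamma=t$.

Let $N\to\infty$ with everything else fixed. The probability that any coordinate is clipped tends to zero under both $P_0$ and $\Pt$. In the second case of Step 2, this uses the bound $d\Pt/dP_0\le1/Q(t)$. Under both distributions, the law of $\max_jS_j$ has no atoms and does not depend on $N$. The rates of $\phi_0$ therefore converge to those of the test $\max_jS_j>t$. By (\ref{need1}), for large $N$ its FPR under $P_0$ is below $\alpha'$ and its TPR exceeds $0.99$. Lowering $\gamma$ continuously makes the FPR exactly $\alpha'$ and does not decrease the TPR. This proves (i).

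\emph{Step 4: conclusion.} Let $\mathcal E$ be the event that the output satisfies $\int\hat\phi\,dP_j\le2\alpha$ for at least $99\%$ of the indices $j$. On $\mathcal E$, (\ref{need2}) gives $\TPR(\hat\phi)\le0.01+0.01$. By assumption, $\mathcal E$ has probability at least $3/4$ under $\pi_1$. The target examples and the learner's own randomness have the same distribution in both problems. By Step 1, $\mathcal E$ has probability at least $1/2$ under $\pi_0$. This proves (ii). \qed

\end{document}
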